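\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[square]{natbib}

\newcommand{\abst}[2]{\langle #1 ; #2 \rangle}
\newcommand{\inc}[1]{#1{\uparrow}}
\newcommand{\dec}[1]{#1{\downarrow}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pre}{\text{Pre}}
\newcommand{\Eff}{\text{Eff}}
\newcommand{\on}{\mathit{on}}
\newcommand{\place}{\mathit{place}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{example}{\par\medskip\noindent\textbf{Example.}}{\qed\par\medskip}

\title{When Abstractions for Generalized Planning Exist:\\
Local Policies on Thin Maps Have Closure-Free\\
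First-Order Abstractions iff They Are Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy for infinitely many planning instances can be proved correct with
an abstraction over first-order features. Current methods learn or check an
abstraction once candidate features are given, but do not say when suitable
features exist. We answer this question for local policies, whose rules
inspect a bounded neighborhood of the arguments of an action, acting on all
bounded-degree states made of towers of objects and a static map. The maps
must be thin: large binary trees do not embed in them with bounded stretch.
Grids of any fixed dimension are thin. We prove that such a policy is captured
by a terminating abstraction over first-order features without transitive
closure if and only if it is robust: when an adversary flips atoms during
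execution, the number of moves stays linear in the number of objects plus
flips. One feature and one abstract action then suffice. The proof also gives
a guarantee for generalization. On $d$-dimensional grids, a ranking function
that is additive over components, changes by at most $c$ per atom, and fits
all states with $O((c\log c)^{d+1})$ objects yields an abstraction for states
of unbounded size. The equivalence fails on trees, and the existence of an
abstraction is undecidable on grids. For states without towers and actions
with nearby arguments, we also characterize what monotone features capture,
which is strictly less.
\end{abstract}

\section{Introduction}

In generalized planning, one policy must solve every instance in a collection
that is usually infinite. A standard way to obtain such a policy is through an
abstraction in which numerical features count objects, and abstract actions
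tell which counts go up or down \citep{srivastava11,bonet18}. If the
abstraction is sound, a terminating plan for it solves the whole collection.
Abstractions can be learned from small instances \citep{bonet19a}.

The soundness of a given abstraction has received much attention.
\citet{bonet19b} synthesize first-order formulas that guarantee it, and
\citet{cui22} verify sufficient conditions with a theorem prover. More
recently, \citet{stein26} use language models to obtain generalized plans with
proofs. Less is known about whether there is an abstraction to be found.
Constructions exist for problems whose objects fall into interchangeable
groups \citep{illanes19,dong25}, and small instances are known to suffice for
verifying plans for one-dimensional problems \citep{hu10}. In general, though,
a learner that fails cannot tell whether its pool of features is too small or
no first-order features would do. Nor can it tell how large its training
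instances should be.

In this work we settle both questions for local policies on states made of
towers and static maps, a setting that includes Blocksworld configurations and
grid worlds. The answer does not mention logic. Let an adversary flip atoms
while the policy runs, and call the policy \emph{robust} if each flip costs a
constant number of moves in the amortized sense. On maps that do not contain
large binary trees, a local policy has a first-order abstraction exactly when
it is robust. The difficult direction is to get a formula out of robustness,
as a single flip may trigger a cascade of moves of unbounded length and range.

Two conventions delimit the results. Features are \emph{closure-free}: they may
count tuples of any arity defined by any first-order formula, but they do not
use the transitive closures that \citet{bonet19b} allow. Also, both robustness
and abstraction refer to all the states in the class, and not only to those
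reachable in some instance.

We contribute
1)~the characterization above, in which one feature and one abstract action
always suffice,
2)~a guarantee for generalization from small states, with a polynomial bound
on their size for grids,
3)~a characterization of the policies captured by monotone features, on which
the guarantees of \citet{bonet19b} rest, for states without towers and actions
with nearby arguments, and
4)~proofs that the equivalence fails on trees and that the existence of an
abstraction is undecidable on grids.

Sect.~2 reviews abstractions and locality, and Sect.~3 states the main
theorem. Generalization and synthesis are treated in Sect.~4 and~5, and
necessary conditions and monotonicity in Sect.~6. Two examples that mark the
limits of the theorem and a discussion follow. The appendix proves the
geometric fact that we need.

\section{Background}

\subsection{Instances and Abstractions}

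We fix a STRIPS domain $\D$ without constants or nullary predicates. Its action
schemas have at most $m$ parameters and $e$ effects. A state $s$ is a finite
structure over the predicates of $\D$. We write $|s|$ for its number of
objects, $s|Z$ for its restriction to a set $Z$ of objects, and $s\sqcup t$
for disjoint union.

We follow \citet{bonet19b}, except that formulas contain no closure symbols. A
concept is the set of tuples that satisfy a first-order formula. It defines a
boolean feature, true when the set is non-empty, and a numerical feature, its
cardinality. An abstract action $\bar a=\abst{\Pre}{\Eff}$ over a finite set
$F$ of features has preconditions $f$, $\neg f$, $n{>}0$ or $n{=}0$, and
effects $f$, $\neg f$, $\inc{n}$ or $\dec{n}$. A pair of valuations of $F$
\emph{follows} $\bar a$ if the first satisfies $\Pre$, the features in $\Eff$
behave as stated, and the others keep their values. A transition
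\emph{instantiates} $\bar a$ if its pair of valuations follows $\bar a$.

An abstraction $\bar Q=(F,A_F,I_F,G_F)$ is \emph{sound} for a collection $\Q$
of instances if initial states satisfy $I_F$, reachable states that satisfy
$G_F$ are goals, and each action in $A_F$ is instantiated by some transition
from each reachable state where its precondition holds. A set $A_F$ is
\emph{terminating} if there is no infinite sequence of valuations in which
every consecutive pair follows an action in $A_F$. A plan for an abstraction
gives such a set when the boolean valuation at which it selects each action is
written into the precondition.

\subsection{Locality}

Two distinct objects are adjacent if they occur together in a true atom.
Distances, degrees and components refer to this graph, and $B_R(Z)$ is the set
of objects within distance $R$ of $Z$. The \emph{$R$-type} of a tuple $\bar u$
in $s$, written $\tau_R(s,\bar u)$, is the isomorphism type of
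$(s|B_R(\bar u),\bar u)$. For bounded degree and tuple length there are
finitely many $R$-types, and each is first-order definable. We use two
classical facts.
\begin{enumerate}[--]
\item \emph{Hanf locality for counts} \citep[Ch.~4 and~8]{libkin04}. For each
first-order formula there is $R$ such that any two states with equally many
objects of each $R$-type have equally many tuples that satisfy the formula.
\item \emph{Gaifman's theorem} \citep{gaifman82}. For each first-order formula
$\varphi(\bar x)$ there is $D$ such that the truth of $\varphi(\bar u)$ is
determined by the $D$-type of $\bar u$ and by finitely many basic local
sentences. A basic local sentence that is true in $s$ is true in every
$s\sqcup t$.
\end{enumerate}

\section{Local Policies and Robustness}

A \emph{class of maps} is a class $\C$ of finite graphs of bounded degree that
is closed under isomorphism, subgraphs and disjoint unions. Its growth
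$g(\rho)\ge1$ is the largest size of a ball of radius $\rho$. The class of
$d$-dimensional grids consists of the finite subgraphs of $\mathbb Z^d$. We fix
a bound $\Delta\geq2$ that is at least the degree of the graphs in $\C$.

The domain has static predicates $\place(x)$ and $E(x,y)$, and a fluent
$\on(x,y)$. Objects that are not places are \emph{items}.

\begin{definition}[World]
A \emph{world} over $\C$ is a state of degree at most $\Delta$ in which
\begin{enumerate}[a)]
\item $E$ is the edge relation of a graph in $\C$ on the places, called the map,
\item $\on(x,y)$ holds only if $x$ is an item and $x\neq y$, and each item is
on at most one object and has at most one object on it, and
\item every other true atom is unary, or its arguments are places that are
pairwise equal or adjacent in the map.
\end{enumerate}
\end{definition}

Items thus form towers that stand alone or on places; circular towers are not
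excluded. Worlds are closed under restriction, disjoint union, and the deletion
of atoms other than $\place$ and $E$.

\begin{definition}[Local Policy]
A \emph{local policy} $\pi$ of radius $r\ge1$ gives each schema $a(\bar z)$ a
guard whose truth depends only on the $r$-type of $\bar z$. A \emph{step} is a
transition between worlds by an applicable action $a(\bar o)$ whose guard
holds. A pair $(F,A_F)$ \emph{captures} $\pi$ if $A_F$ is terminating and every
step on a world with at least two objects instantiates an action in $A_F$.
\end{definition}

The arguments $\bar o$ may be far apart, and a step may move whole towers.
Whether an action leads from a world to a world depends only on the $1$-type of
$\bar o$. Hence \emph{whether $a(\bar o)$ is a step from a world depends only on
the $r$-type of $\bar o$}. In particular, steps remain steps when components are
added. Guards can test local invariants such as mutexes, so a policy need not
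act near ill-formed parts of a state.

\begin{definition}[Robustness]
A \emph{fault} is a transition between two worlds on the same objects that
differ in exactly one atom, which is not a $\place$ or $E$ atom. A \emph{run}
is a finite sequence of steps and faults. The policy is \emph{robust} if there
is $c$ such that every run that starts at a world $s$ and has $k$ faults has at
most $c(|s|+k)$ steps.
\end{definition}

A \emph{local potential} is a function $W(s)=\sum_x w(\tau_R(s,x))$, where $x$
ranges over the objects and $w$ gives real weights to the $R$-types. It
\emph{ranks} $\pi$ if each step decreases it by at least~$1$.

\begin{example}
Consider Blocksworld with red and blue blocks and no places. Let $\pi_{sort}$
move a clear block from a block of the other color onto a clear block of its
own color. The number of blocks that are on a block of the other color is a
local potential that ranks $\pi_{sort}$. A fault changes it by at most~$2$, so
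a run has at most $|s|+2k$ steps.

Now let the maps be disjoint unions of paths, and let $\pi_{walk}$ replace
$\mathit{head}(x,y)$ by $\mathit{head}(y,z)$ when $E(y,z)$ holds and $x,y,z$
are distinct. This policy terminates, as each head advances to the end of its
path. It is not robust, since each fault can start a new walk along the whole
path.
\end{example}

For a graph $G$, let $G^\ell$ join the distinct vertices at distance at most
$\ell$ in $G$.

\begin{definition}[Thin Maps]
A class $\C$ of maps is \emph{thin} if for each $\ell$ there is $h$ such that
the complete binary tree of height $h$ is not a subgraph of $G^\ell$ for any
$G\in\C$.
\end{definition}

Such a subgraph forces $g(\ell h)\ge2^h$. Thus grids, and all classes of
subexponential growth, are thin.

\begin{theorem}[Main]\label{thm:main}
Let $\C$ be a thin class of maps, and let $\pi$ be a local policy on the worlds
over $\C$. The following are equivalent:
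\begin{enumerate}[1)]
\item $\pi$ is captured with closure-free first-order features,
\item $\pi$ is captured with one such feature $n$ and the single action
$\abst{n{>}0}{\dec{n}}$,
\item some local potential ranks $\pi$,
\item $\pi$ is robust.
\end{enumerate}
\end{theorem}

So $\pi_{walk}$ is not captured, whatever closure-free features are used. For
robust policies we get sound abstractions.

\begin{corollary}[Soundness]\label{cor:sound}
Let $\Q$ be a collection of instances with at least two objects whose reachable
states are worlds over a thin class. Let $\pi$ be a robust local policy that
has a step in each initial state and in each reachable state that is not a
goal. Then there is a closure-free first-order feature $n$ such that
$\bar Q=(\{n\},\{\abst{n{>}0}{\dec{n}}\},\{n{>}0\},\{n{=}0\})$ is sound for
$\Q$. Repeating its only action solves $\bar Q$.
\end{corollary}

Both proofs are completed in Sect.~6.

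\section{Conditions for Generalization}

We look for a condition on small worlds that implies termination on all of
them. Call a world \emph{$N$-small} if each of its components has at most $N$
objects.

\begin{definition}[Certificate]
A \emph{certificate} for $\pi$ of size $N$ and slope $c\ge1$ is a real function
$\lambda$ on the $N$-small worlds that is invariant under isomorphism and
additive over components. Each step between $N$-small worlds must decrease
$\lambda$ by at least $1$, and each fault between them must change it by at
most $c$.
\end{definition}

A certificate is a solution of a finite linear program. The unknowns are the
values on connected worlds with at most $N$ objects. The constraints come from
worlds with at most $mN$ objects, as untouched components cancel.

To use a certificate on a large world, we cut the world at random into small
pieces. The cut is guided by a \emph{kernel} of radius $\rho$. This assigns to
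each vertex $x$ of each map a probability distribution $p_x$ on $B_\rho(x)$,
such that $p_x(y)$ depends only on the isomorphism type of that ball of the map
with $x$ and $y$ marked. The kernel is \emph{$\epsilon$-smooth} if
$\|p_x-p_{x'}\|\le\epsilon$ for all adjacent $x,x'$. All norms are $\ell_1$
norms.

\begin{theorem}[Generalization]\label{thm:gen}
There is $\kappa\ge2$, depending only on $\Delta$, $r$, $m$ and $e$, for which
the following holds. Let $0<\epsilon\le1/2$, and let $\C$ be a class of maps
with an $\epsilon$-smooth kernel of radius $\rho$. Put
\[
K=\lceil 4\epsilon^{-1}\ln\epsilon^{-1}\rceil,\qquad N=\Delta K g(\rho).
\]
If a local policy $\pi$ of radius $r$ has a certificate of size $N$ and slope
$c\le1/(\kappa\epsilon)$, then a local potential ranks $\pi$ on all the worlds
over $\C$.
\end{theorem}

\begin{proof}
\emph{The cut.} Let $\xi$ consist of independent random choices: an exponential
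variable $t_y$ of mean $1$ for each place $y$, and a coin for each item that
shows heads with probability $\epsilon$.

The \emph{center} of a place $x$ is the $y$ in the support of $p_x$ that
minimizes $t_y/p_x(y)$. This is correlated sampling
\citep{kleinberg02,moulton18}. For adjacent places $x,x'$ and $y$ in both
supports, the probability that both have center $y$ is
\[
\Bigl(\sum_z\max\Bigl\{\frac{p_x(z)}{p_x(y)},\frac{p_{x'}(z)}{p_{x'}(y)}\Bigr\}\Bigr)^{-1}
\ \ge\ \frac{\min\{p_x(y),p_{x'}(y)\}}{\sum_z\max\{p_x(z),p_{x'}(z)\}}\,.
\]
Summing over $y$, the centers agree with probability at least
$(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$.

The \emph{chain} of an item $x$ is the longest sequence $x=x_1,x_2,\dots$ of at
most $K$ distinct items in which $x_i$ is on $x_{i+1}$. The item is
\emph{forced} if its chain has $K$ items and all of them show tails. It is
\emph{loose} if it is forced or shows heads. Obtain $s^\xi$ from $s$ by
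deleting the atoms $\on(x,y)$ with $x$ loose, and all atoms, including $E$
atoms, that contain two places with different centers.

The state $s^\xi$ is a world, and we claim that it is $N$-small. A tower cannot
join two places, since an item is on at most one object and a place is on none.
So the places in a component share a center, and there are at most $g(\rho)$ of
them. Among $K$ consecutive items of a tower, one is loose. Hence each place
carries at most $\Delta$ towers of fewer than $K$ items, and a component
without places has at most $K$ items. The claim follows.

\emph{The potential.} Let $\lambda$ be the certificate and let $C_x$ be the
component of $x$ in $s^\xi$. Define
\[
W(s)\ =\ \Ex\,\lambda(s^\xi)\ =\ \sum_x\Ex\bigl[\lambda(C_x)/|C_x|\bigr].
\]
The component $C_x$ is determined by the atoms and random choices in
$B_R(x)$, for $R=N+\rho+K$, by a rule that respects isomorphisms. So $W$ is a
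local potential.

\emph{The effect of a step.} Let $a(\bar o)$ be a step from $s$ to $s'$, and cut
both worlds with the same $\xi$. Let $Z=B_r(\bar o)$ in $s$, so that
$|Z|\le z=m\Delta^{r+1}$. Let $Y$ be the set of items whose chains in $s$ and
$s'$ differ. The chain in $s$ of such an item contains an object of $\bar o$,
and each item lies in at most $K$ chains. Thus $|Y|\le mK$.

Let $\Ev_1$ be the event that some item in $Y\cup Z$ is forced in $s$ or $s'$.
Let $\Ev_2$ be the event that an item in $Z$ shows heads or two adjacent places
in $Z$ have different centers. Since $(1-\epsilon)^K\le\epsilon^4$,
\[
\Pr[\Ev_1]\le2(mK+z)\epsilon^4,\qquad\Pr[\Ev_2]\le\Delta z\epsilon .
\]

The worlds $s^\xi$ and $s'^\xi$ have the same map. An atom in which they differ
is an effect of $a(\bar o)$, or is the atom $\on(x,y)$ of an item $x\in Y$ that
is forced in just one of $s$ and $s'$. So they differ in at most $e+mK$ atoms,
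and in at most $e$ outside $\Ev_1$. Making the deletions before the additions
joins them by that many faults through $N$-small worlds, each of which changes
$\lambda$ by at most $c$.

Outside $\Ev_1\cup\Ev_2$, the cut deletes no atom within $Z$ from $s$ or $s'$,
and it treats the other atoms alike in both. Then $\bar o$ has the same
$r$-type in $s^\xi$ as in $s$, so $a(\bar o)$ is a step from $s^\xi$ to
$s'^\xi$ and decreases $\lambda$ by at least $1$. Altogether,
\[
W(s)-W(s')\ \ge\ 1-(1+ce)\Pr[\Ev_2]-\bigl(1+c(e+mK)\bigr)\Pr[\Ev_1].
\]
As $c\ge1$ and $K^2\epsilon^3$ is bounded for $\epsilon\le1/2$, the right side
is at least $1-\kappa c\epsilon/2$ for a suitable
$\kappa=\kappa(\Delta,r,m,e)$. This is at least $1/2$, so $2W$ ranks $\pi$.
\end{proof}

\subsection{Smooth Kernels}

Smooth kernels are a local and isomorphism-invariant form of Property~A
\citep{yu00}. \citet{elek24} relate their Borel analogues to random partitions.
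For slow growth there is a standard explicit construction.

\begin{lemma}\label{lem:growth}
For each $\rho\ge1$, every class of maps has a kernel of radius $\rho$ that is
$8\eta$-smooth, where $\eta=\ln(2g(\rho))/\rho$.
\end{lemma}

\begin{proof}
Let $f_x(y)=\max\{0,\exp(-\eta\operatorname{dist}(x,y))-1/(2g(\rho))\}$ and
$p_x=f_x/\|f_x\|$. The support lies in $B_\rho(x)$, and
$\|f_x\|\ge f_x(x)\ge1/2$. For adjacent $x,x'$ and $y$ in either support,
\[
|f_x(y)-f_{x'}(y)|\le\eta\bigl(f_x(y)+f_{x'}(y)+1/(2g(\rho))\bigr).
\]
There are at most $2g(\rho)$ such $y$. If $\|f_x\|\ge\|f_{x'}\|$, summing gives
$\|f_x-f_{x'}\|\le4\eta\|f_x\|$. Hence
$\|p_x-p_{x'}\|\le2\|f_x-f_{x'}\|/\|f_x\|\le8\eta$.
\end{proof}

\begin{corollary}[Small Worlds Suffice]\label{cor:cutoff}
Let $g(\rho)=O(\rho^d)$, as for $d$-dimensional grids. For each $c\ge2$ there is
$N_c=O((c\log c)^{d+1})$ such that a local policy with a certificate of size
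$N_c$ and slope $c$ is ranked by a local potential on all worlds. The hidden
constant depends only on $\Delta$, $r$, $m$, $e$ and the bound on $g$.
\end{corollary}

\begin{proof}
Take $\epsilon=1/(\kappa c)$. Lemma~\ref{lem:growth} gives an
$\epsilon$-smooth kernel with $\rho=O(c\log c)$, and $K=O(c\log c)$.
\end{proof}

The bound does not depend on the number of predicates or on what the guards
say. For Blocksworld configurations $d=0$, and $O(c\log c)$ blocks suffice.
Thin classes in general require a different argument, given in the appendix.

\begin{theorem}[Kernels]\label{thm:kernels}
A thin class of maps has an $\epsilon$-smooth kernel for each $\epsilon>0$.
\end{theorem}

\section{Synthesis}

We now obtain certificates from robustness, and features from potentials. Both
lemmas hold for every class of maps. The first starts from the potential of
amortized analysis \citep{tarjan85}, known in control theory as the available
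storage \citep{willems72}. That function need not be additive, so we average it
over all backgrounds.

\begin{lemma}\label{lem:cert}
If $\pi$ is robust, there is $c$ such that $\pi$ has certificates of slope $c$
and of every size.
\end{lemma}

\begin{proof}
Let $c\ge1$ witness robustness. Let $U(s)$ be the supremum, over the runs from
$s$, of the number of steps minus $c$ times the number of faults. Then
$0\le U(s)\le c|s|$. Prefixing a run shows that a step decreases $U$ by at
least $1$. Since faults are reversible, it also shows that a fault changes $U$
by at most $c$.

The isomorphism types of worlds form a commutative semigroup under $\sqcup$.
Every commutative semigroup has an invariant mean \citep{day57}: a positive
linear functional $\mathrm M$ on bounded functions, with $\mathrm M1=1$ and
$\mathrm M_bf(t\sqcup b)=\mathrm M_bf(b)$ for all $t$. Let $s^\circ$ keep only
the $\place$ and $E$ atoms of $s$, and put
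\[
\lambda(s)=\mathrm M_b\bigl[U(s\sqcup b)-U(s^\circ\sqcup b)\bigr].
\]
The bracket is bounded by $c$ times the number of atoms of $s$. The bracket for
$s\sqcup t$ equals
\[
\bigl[U(s\sqcup t\sqcup b)-U(s^\circ\sqcup t\sqcup b)\bigr]+
\bigl[U(t\sqcup s^\circ\sqcup b)-U(t^\circ\sqcup s^\circ\sqcup b)\bigr],
\]
so invariance gives $\lambda(s\sqcup t)=\lambda(s)+\lambda(t)$. A step or fault
from $s$ to $s'$ leaves $s^\circ$ unchanged, and is a step or fault from
$s\sqcup b$ to $s'\sqcup b$ for every $b$. Hence $\lambda$ inherits both
inequalities from $U$. Its restriction to the $N$-small worlds is a certificate.
\end{proof}

Let $\#_R(s)$ be the vector that counts the objects of each $R$-type in $s$. A
step or fault changes the $R$-types only of objects within distance $R$ of the
atoms it changes. Therefore the set
\[
V_R=\{\#_R(s')-\#_R(s):\text{there is a step from $s$ to $s'$}\}
\]
is a finite set of integer vectors, and the entries of each sum to $0$.

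\begin{lemma}\label{lem:feature}
If a local potential ranks $\pi$, there is a closure-free first-order feature
$n$ with the following properties on worlds with at least two objects: $n>0$
iff a step is possible, and each step decreases $n$.
\end{lemma}

\begin{proof}
The weights satisfy $w\cdot v<0$ for the finitely many $v\in V_R$. These
inequalities survive rational approximation, positive scaling, and the addition
of a constant to all weights. So we may take weights in $\{1,\dots,2^j\}$ for
some $j$. Let $n$ count the tuples $(x,y,u_1,\dots,u_j)$ such that some step is
possible in $s$, $x\neq y$, each $u_i$ is $x$ or $y$, and
\begin{equation}\label{eq:concept}
\sum_{i\,:\,u_i=y}2^{i-1}\ <\ w(\tau_R(s,x)).
\end{equation}
Each condition is first-order, as there are finitely many types and equality
patterns. The value of $n$ is $(|s|-1)W(s)>0$ if a step is possible, and $0$
otherwise.
\end{proof}

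\section{Necessary Conditions and Monotonicity}

An abstraction may use many features of high arity and many abstract actions.
For local policies this adds no power, over any class of maps.

\begin{lemma}\label{lem:nec}
If $\pi$ is captured with closure-free first-order features, then a local
potential ranks $\pi$. If a local potential ranks $\pi$, then $\pi$ is robust.
\end{lemma}

\begin{proof}
Let $(F,A_F)$ capture $\pi$. By Hanf locality, there is $R$ such that
$\#_R(s)$ determines the values of all the features. By Gordan's theorem of the
alternative, either some $w$ has $w\cdot v<0$ for all $v\in V_R$, or a
non-trivial combination of $V_R$ with non-negative integer coefficients is
zero. In the first case, a multiple of $w$ ranks $\pi$.

In the second case there are steps from $s_i$ to $s'_i$, for $1\le i\le j$ and
with repetitions allowed, such that
$\#_R(s_1\sqcup\dots\sqcup s_j)=\#_R(s'_1\sqcup\dots\sqcup s'_j)$. By doubling
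the list we may assume $j\ge2$. Perform these steps one after another in the
disjoint union. Each instantiates an action in $A_F$, and the last valuation of
$F$ equals the first. Repeating this sequence of valuations forever contradicts
termination.

For the second claim, a local potential $W$ has a constant $c$ such that
$|W(s)|\le c|s|$ and each fault changes $W$ by at most $c$. If $W$ ranks $\pi$,
a run with $k$ faults has at most $2c|s|+ck$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sound}]
Lemma~\ref{lem:nec} gives $1\Rightarrow3\Rightarrow4$, Lemma~\ref{lem:feature}
gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. For $4\Rightarrow3$,
take $c$ from Lemma~\ref{lem:cert}, take a $1/(\kappa c)$-smooth kernel from
Theorem~\ref{thm:kernels}, and apply Theorem~\ref{thm:gen}.

For the corollary, use the feature of Lemma~\ref{lem:feature}. It is positive
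in initial states, and reachable states where it is zero are goals. Wherever it
is positive, a step exists and instantiates $\abst{n{>}0}{\dec{n}}$.
\end{proof}

\subsection{Monotone Features}

The sufficient conditions of \citet[Lemma~7]{bonet19b} certify a transition only
if, for each numerical feature, the extensions of its concept before and after
are comparable by inclusion. Say that $(F,A_F)$ captures $\pi$
\emph{monotonically} if it captures $\pi$ and this holds for every step. We show
that monotonicity also has an operational meaning. Robustness bounds the
\emph{cost} of faults, whereas monotonicity bounds their \emph{range}, much as
in Byzantine containment \citep{nesterenko02}.

In this subsection worlds have no items, so distances are those of the map. A
local policy of radius $r$ is \emph{connected} if the arguments of each step lie
within distance $r$ of the first one, called the \emph{site} of the step. A run
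is \emph{closed} if it ends where it starts.

\begin{definition}[Containment]
A connected policy \emph{contains faults} if there is $R$ such that every closed
run with a step at site $x$ has a fault on an atom with an argument in $B_R(x)$.
\end{definition}

\begin{theorem}[Monotonicity]\label{thm:mono}
Let $\pi$ be a connected local policy on the worlds without items over any class
of maps. Then $\pi$ is captured monotonically with closure-free first-order
features iff it contains faults.
\end{theorem}

\begin{proof}
Suppose $\pi$ contains faults with radius $R$. Let $\phi(s,x)$ be the largest
number of steps at site $x$ in a run from $s|B_{R+3r}(x)$ whose faults have no
argument in $B_R(x)$. It is finite, because no two of these steps can start from
the same world. It depends only on the $(R+3r)$-type of $x$.

Consider a step from $s$ to $s'$. If it has an argument in $B_R(x)$, it is also a
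step of the restriction. Otherwise its effect on the restriction is a sequence
of permitted faults. So $\phi(s',x)\le\phi(s,x)$ for every $x$, and the
inequality is strict at the site. With the weights $w=\phi+1$, the concept
defined by~\eqref{eq:concept} loses tuples at each step and gains none.

Conversely, let $(F,A_F)$ capture $\pi$ monotonically, with concepts of arity at
most $k$. Apply Gaifman's theorem to these concepts and to the sentences that
say they are non-empty, with a common radius $D$. Put $L=2r+(k+1)(2D+1)$ and
$R=(|A_F|+1)L$. Suppose a closed run has a step at site $x$ and no fault with an
argument in $B_R(x)$.

Add a fixed background to every world of the run. It consists of $k+1$ copies of
each world of the run and, for each of the basic local sentences that holds in
some world, one such world. These sentences now have constant truth values along
the run. Hence the boolean valuation of $F$ is constant, and the membership of a
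tuple in a concept depends only on its $D$-type.

For each step, choose an abstract action that it instantiates. Let $A_i$ be the
set of those chosen for the steps with site in $B_{iL}(x)$. These sets are
non-empty and nested, so $A_i=A_{i+1}$ for some $i<|A_F|$. Some numerical feature
is decreased by an action in $A_i$ and increased by none. Indeed, otherwise we
could cycle through $A_i$ forever under the same boolean valuation, by starting
the positive features at large values and using decrements of $1$ and increments
of $|A_F|$. Let $C$ be the concept of this feature. Some step, with site
$y\in B_{iL}(x)$, removes a tuple $\bar u$ from $C$. By monotonicity, no step
with site in $B_{(i+1)L}(x)$ adds a tuple to $C$.

Let $\rho_j=r+D+j(2D+1)$. For some $j\in\{0,\dots,k\}$, no coordinate of $\bar u$
has distance from $y$ in $(\rho_j,\rho_{j+1}]$. Call a coordinate \emph{near} if
it lies in $B_{\rho_j}(y)$, and \emph{far} otherwise. The $D$-balls around far
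coordinates contain no argument of the step. They neither meet nor are adjacent
to the $D$-balls around near coordinates. The background has a copy of the world
before the step that contains no coordinate of $\bar u$. Move to this copy the
far coordinates that are not already in the background. The new tuple has the
same $D$-type as $\bar u$, both before and after the step, so the step removes it
from $C$ too.

The run is closed, so some transition puts the new tuple back. The background
never changes, so this transition changes an atom within distance $D$ of the
near coordinates. The arguments of that atom are within distance
$iL+\rho_k+D\le(i+1)L-r$ of $x$. The transition is therefore not a fault, but a
step with site in $B_{(i+1)L}(x)$. This is a contradiction.
\end{proof}

\begin{example}
Let the maps be disjoint unions of paths, and give each place two slots, modeled
by unary fluents. The policy $\pi_{carry}$ empties both slots of a place when
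they are full, and fills one chosen slot of a neighbor. The number of full slots
ranks it, so it is captured with one feature.

Take an empty path $x_0,\dots,x_{2R+2}$. A slot of $x_0$ can be filled by a
fault. Recursively, a slot of $x_{i+1}$ can be filled, leaving $x_0,\dots,x_i$
empty, by filling both slots of $x_i$ and making a step. Fill a slot of the last
place in this way, and empty it by a fault. This run is closed and has steps at
$x_{R+1}$, and all its faults are at distance $R+1$ from that place. So
$\pi_{carry}$ does not contain faults. Whatever closure-free abstraction captures
it, and whatever base for synthesis is used, the sufficient conditions of
\citet{bonet19b} fail to certify some of its steps.
\end{example}

\section{Other Examples}

Both examples use a clock, in the style of asynchronous unison
\citep{couvreur92}. Three unary fluents stand for the times $0,1,2$ modulo $3$.
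A place \emph{has a time} if exactly one of them holds for it. A place $x$ with
time $i$ is \emph{ready} if each of its neighbors in the map has time $i$ or
$i+1$. The action $\mathrm{Tick}_i(x)$ changes the time of $x$ from $i$ to $i+1$.
The policies ignore items.

\subsection{Clocks on Trees}

Let $\C^\ell$ be the class of subgraphs of the graphs $G^\ell$ with $G\in\C$.
These are the maps that can be drawn in $\C$ with edges of length at most $\ell$.

\begin{theorem}[Thinness Is Needed]
Over the forests of degree at most $3$, there is a robust local policy that is
not captured with closure-free first-order features. Consequently, a class $\C$
of maps is thin iff the equivalence of Theorem~\ref{thm:main} holds for all
domains and local policies over every class of maps contained in some $\C^\ell$.
\end{theorem}

\begin{proof}
Let $\pi$ tick any ready place that has three neighbors in the map. To see that
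it is robust, root each tree. Give each edge the value in $\{-1,0,1\}$ that is
congruent to the time of the child minus the time of the parent, or $0$ if either
has no time. A tick decreases by $1$ the values of the edges to the children, of
which there are at least two. It increases by $1$ the value of the edge to the
parent, if there is one. The sum of the values lies between $-|s|$ and $|s|$, and
a fault changes it by at most $6$. So a run has at most $2|s|+6k$ steps.

Suppose a local potential $W$ of radius $R\ge1$ ranks $\pi$. Take a finite cubic
graph $H$ of girth greater than $4R+1$ \citep{erdos63}, with all times $0$. Its
balls of radius $2R$ are trees, so the formula for $W$ can be evaluated on $H$.
Tick every vertex once, in any order, and do this three times. Each vertex is
ready at its turn, and the last state equals the first. So some tick, say at $x$,
does not decrease $W$. Restricting to $B_{2R}(x)$ gives a step on a tree with the
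same change in $W$, a contradiction. By Lemma~\ref{lem:nec}, $\pi$ is not
captured.

If $\C$ is thin, so is every class of maps contained in some $\C^\ell$, and
Theorem~\ref{thm:main} applies. If it is not, some $\C^\ell$ contains all complete
binary trees, and hence all forests of degree at most $3$.
\end{proof}

\subsection{Clocks on Grids}

Corollary~\ref{cor:cutoff} suggests a procedure: for $c=2,3,\dots$, solve the
linear program for a certificate of size $N_c$ and slope $c$. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:cert}, on grids it succeeds exactly
when the policy can be captured. No algorithm can also recognize every failure.

\begin{theorem}[Undecidability]
Given a domain and a local policy over two-dimensional grids, whether the policy
is captured with closure-free first-order features is semi-decidable but
undecidable.
\end{theorem}

\begin{proof}
The procedure above gives semi-decidability. For undecidability, we reduce from
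the problem of tiling the plane with a finite set of Wang tiles \citep{berger66}.
Add a unary predicate for each tile, and binary predicates $\mathit{east}$ and
$\mathit{north}$. Call a place $x$ \emph{fine} if it has exactly one east
successor $y$ and one north successor $z$, each of $x,y,z$ has exactly one tile,
these tiles match, and some north successor of $y$ is an east successor of $z$.
Let $\pi$ tick any place that is fine and ready.

If the plane can be tiled, take a tiled $j\times j$ grid with all times $0$. In
one sweep, $(j-1)^2$ fine places tick, and the times of the others are advanced
by fewer than $4j$ faults. Sweeps can be repeated indefinitely and $j$ is
arbitrary. So $\pi$ is not robust, and is not captured.

If the plane cannot be tiled, then by compactness some triangle
$\{(i,j)\in\mathbb N^2:i+j\le R\}$ cannot be tiled. Suppose a closed run ticks
$x$ and has no fault with an argument in $B_{R+2}(x)$. A place in $B_R(x)$ that
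ticks does so from each of the three times, so each of its neighbors must tick as
well. Hence all places in $B_R(x)$ tick, and they are fine throughout the run.
Following east and north successors from $x$ then tiles the triangle, a
contradiction. So $\pi$ contains faults, and the weights $\phi+1$ in the proof of
Theorem~\ref{thm:mono} rank it on worlds without items. As $\pi$ ignores items,
it is ranked on all worlds, and is captured.
\end{proof}

\section{Discussion and Future Work}

For local policies on towers and thin maps, the existence of a closure-free
abstraction is a property of the behavior of the policy. A family of runs in
which faults are expensive rules out every pool of such features at once. If
there is no such family, a single feature suffices, and it can be built from a
linear program over small worlds.

Weighted sums of counts have been learned from small instances as generalized
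potential heuristics \citep{frances19}, and weights on local patterns are used to
prove termination of string rewriting \citep{geser19}. Theorem~\ref{thm:main}
identifies the policies in our setting for which such weights exist.
Theorem~\ref{thm:gen} suggests what a learner should control: it should fit
every world up to some size while keeping the slope small relative to that size.
The statement resembles the finite-size criteria of statistical physics
\citep{knabe88}. The linear program can be exponential in the size of the
worlds, so the guarantee concerns the size of the training instances and not
their number.

Three directions remain open. The first is to admit transitive closures and
distance features, which can certify policies that are not robust. The second is
to treat guards with global tests. These can organize nested loops of
superlinear length, which robustness excludes. The third is to allow actions that
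change the map, and further relations among items, such as the goal towers of
general Blocksworld instances. Our proof needs a cut that a step rarely alters,
and we have such a cut only for towers and static maps.

\section*{Appendix: Kernels for Thin Maps}

We prove Theorem~\ref{thm:kernels}. The ingredients come from the theory of
amenability. That expansion produces binary trees goes back to
\citet{benjamini97}, and thinness is the graph analogue of supramenability as
characterized by \citet{kellerhals13}. The passage from measures to uniform
bounds follows \citet{adr00}, and the passage from sets with small boundary to
weighted partitions is in the spirit of \citet{elek21}.

Let $\C$ be thin. A \emph{limit map} is a countable graph whose finite subgraphs
all belong to $\C$. Subgraphs of limit maps are limit maps.

\begin{lemma}\label{lem:folner}
For each $\delta>0$ there is $R$ such that every ball $B_R(x)$ in a limit map
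contains a non-empty connected set $S$ with at most $\delta|S|$ edges leaving it.
\end{lemma}

\begin{proof}
Choose $\ell$ with $(1+\delta/\Delta)^\ell\ge3$, let $h$ be given by thinness for
$\ell$, and put $R=h\ell$. Suppose $B_R(x)$ contains no such set. Summing over
components, every non-empty $S\subseteq B_R(x)$ has more than $\delta|S|$ leaving
edges, so $|B_1(S)|\ge(1+\delta/\Delta)|S|$. Hence
$|B_\ell(S)\setminus\{x\}|\ge2|S|$ for all $S\subseteq B_{R-\ell}(x)$. By Hall's
theorem, each $y\in B_{R-\ell}(x)$ can be given two children in
$B_\ell(y)\setminus\{x\}$ so that no vertex is a child twice. The descendants of
$x$ up to depth $h$ form a complete binary tree in the $\ell$-th power of the
graph induced on $B_R(x)$. This contradicts the choice of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
Let $\Omega$ be the space of isomorphism types $(G,o)$ of connected limit maps
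with a root. Two points are close if large balls around their roots are
isomorphic. This space is compact and metrizable. Kernels extend to limit maps,
and the kernels of all radii form a convex set. For a kernel $p$, let
\[
D_p(G,o)=\sum_{x\sim o}\|p_o-p_x\|,
\]
where $\sim$ denotes adjacency. This function is continuous on $\Omega$ and
convex in $p$.

Suppose no kernel is $\epsilon$-smooth. The continuous functions that dominate
some $D_p$ form a convex set, and it is disjoint from the open convex set
$\{f:\max f<\epsilon\}$. A functional that separates the two is positive, since
the second set is closed downwards. The Hahn--Banach and Riesz theorems thus give
a probability measure $\nu$ on $\Omega$ with $\int D_p\,d\nu\ge\epsilon$ for every
kernel $p$. We construct a kernel that violates this.

\medskip\noindent\textbf{Weights.}
Define $T$ on measures by $\int f\,d(T\nu)=\int\sum_{x\sim o}f(G,x)\,d\nu$, and let
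$\mu=\sum_{i\ge0}(2\Delta)^{-i}T^i\nu$. Then $\mu\ge\nu$, $\mu(\Omega)\le2$, and
$T\mu\le2\Delta\mu$. By the last inequality, the graphs obtained from a $\mu$-null
set by moving the root again form a null set.

Let $\hat\mu$ be the $\sigma$-finite measure on graphs with two roots given by
$\int f\,d\hat\mu=\int\sum_xf(G,o,x)\,d\mu$. By the preceding remark, exchanging
the roots preserves its null sets. The Radon--Nikodym theorem gives a Borel
function $\omega$ with values in $(0,\infty)$ such that, omitting $G$ from the
notation,
\begin{equation}\label{eq:mtp}
\int\sum_xf(x,o)\,d\mu=\int\sum_xf(o,x)\,\omega(o,x)\,d\mu
\end{equation}
for all Borel $f\ge0$. For a function $f\ge0$ of three roots, one application
of~\eqref{eq:mtp} on the left and two on the right give
\[
\int\sum_{x,y}f(o,x,y)\,\omega(o,y)\,d\mu
=\int\sum_{x,y}f(x,y,o)\,d\mu
=\int\sum_{x,y}f(o,x,y)\,\omega(o,x)\,\omega(x,y)\,d\mu .
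\]
So in almost every $G$ we have $\omega(u,y)=\omega(u,x)\,\omega(x,y)$ for all
vertices $u,x,y$. We work with these graphs only.

\medskip\noindent\textbf{Bands.}
Fix $L>0$. Take a vertex $u$ and a uniform $\theta\in[0,1)$, and group the vertices
$x$ into bands by the value of $\lfloor\theta+L^{-1}\ln\omega(u,x)\rfloor$.
Changing $u$ adds a constant to all the logarithms, so the law of the partition
does not depend on $u$. Two vertices $x,y$ are separated with probability
$\min\{1,|\ln\omega(x,y)|/L\}$. If they can lie in one band, then
$\omega(x,y)\le\exp(L)$. Let $H$ be $G$ without the edges between bands.

\medskip\noindent\textbf{Pieces.}
Fix $\delta>0$ and take $R$ from Lemma~\ref{lem:folner}. We remove vertices from
$H$ in rounds. In the graph that remains, call a set $S$ \emph{good} if it is
non-empty and connected, has at most $g(R)$ vertices, and has at most $\delta|S|$
leaving edges. Give the good sets fresh independent uniform labels. Remove each
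good set whose label is smaller than those of all other good sets that meet it.

While a vertex $x$ remains, Lemma~\ref{lem:folner} gives a good set within distance
$R$ of it, and this set has boundedly many competitors. So each round removes a
vertex of the finite ball $B_R(x)$ with probability bounded away from zero. Hence
$x$ is almost surely removed. The removed sets, which we call \emph{pieces},
partition $G$.

Let each vertex of a piece $S$ send mass $1/|S|$ to each end of each edge that left
$S$ at the time of its removal. A vertex sends at most $2\delta$ in total, all
within its band. It receives at least the number of edges of $H$ that join it to
other pieces. Apply~\eqref{eq:mtp} to the expected mass $f(x,y)$ sent from $x$ to
$y$. The integral of the mass received by the root is then at most
$2\delta\exp(L)\mu(\Omega)$. Adding the edges between bands,
\[
\int\sum_{x\sim o}\Pr[\text{$o,x$ are in different pieces}]\,d\mu
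\ \le\ \int\sum_{x\sim o}\min\Bigl\{1,\frac{|\ln\omega(o,x)|}{L}\Bigr\}\,d\mu
+4\delta\exp(L).
\]
By dominated convergence, we can choose $L$ and then $\delta$ to make this less
than $\epsilon/4$. Let $q_x$ be the expectation of the uniform distribution on the
piece of $x$. Then $\|q_o-q_x\|$ is at most twice the probability that the pieces
differ, so $\int D_q\,d\mu<\epsilon/2$.

\medskip\noindent\textbf{Locality.}
The function $q_o(y)$ is Borel, invariant under isomorphism, and zero beyond
distance $g(R)$, but it may depend on all of $G$. The graphs with two roots at
distance at most $g(R)$ form a compact space on which $\hat\mu$ is finite. On this
space, the functions that depend only on a finite ball around the first root are
dense in $L^1(\hat\mu)$. For any $\gamma>0$, choose a strictly positive such
function $v$ with $\int\|v_o-q_o\|\,d\mu\le\gamma$, and put $p_o=v_o/\|v_o\|$. Then
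$p$ is a kernel and $\int\|p_o-q_o\|\,d\mu\le2\gamma$. The degree bound and
$T\mu\le2\Delta\mu$ give
\[
\int D_p\,d\nu\ \le\ \int D_p\,d\mu\ \le\ \int D_q\,d\mu+2\Delta\gamma+4\Delta\gamma .
\]
For small $\gamma$ this is less than $\epsilon$, which contradicts the choice of
$\nu$.
\end{proof}

\end{document}
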